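# Elicitability and stop-loss optimality of insurance contracts

Claude

*Autonomous unpublished manuscript*

## Abstract

Competing loss models can be ranked by a scoring function when the quantity of interest is a function of a finite-dimensional elicitable statistic. Asimit, Bignozzi, Cheung, Hu and Kim (2017) left open whether the optimal value of the insurance problem can be scored. We settle this question for comonotone contracts, an expected value premium with a positive loading and a finite budget, and every piecewise linear distortion risk measure that is continuous at zero. Losses are integrable with a continuous positive density, and auxiliary statistics are required to be identifiable. The optimal value has finite elicitation complexity if and only if a stop-loss contract is optimal under every such loss distribution. For *Value-at-Risk* (VaR) at level $\alpha$ and a loading below $\alpha/(1-\alpha)$, no finite number of auxiliary statistics suffices, and the same is true of the worst-case problem. Three coordinates suffice for *Conditional Value-at-Risk* (CVaR), and also for VaR once moral hazard is permitted. The lower bound assumes no smoothness of the score.

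*Keywords:* Uncertainty modelling; Optimal insurance; Elicitation complexity; Risk measure; Robust optimisation

## 1. Introduction

An insurance buyer who is unsure of the loss distribution may either select one model or optimise against several. Asimit, Bignozzi, Cheung, Hu and Kim (2017) develop the second approach. They solve the worst-case VaR problem in closed form, reduce related problems to linear programmes, and compare the results with likelihood-based model selection. In their Section 2.1 they point out that models could instead be selected by a score aimed at the optimal objective value, provided that this functional is elicitable. They doubt that it is, and leave the matter undecided.

Failure of elicitability is often harmless. CVaR is not elicitable (Gneiting, 2011), but it becomes so when reported together with VaR (Fissler & Ziegel, 2016), and Range VaR needs only two extra quantiles (Fissler & Ziegel, 2021). The relevant quantity is therefore the *elicitation complexity*, which is the least dimension of an elicitable statistic that determines the target (Lambert, Pennock, & Shoham, 2008; Frongillo & Kash, 2021).

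The standard lower bounds count the moment conditions needed to hold the target fixed. Infinite complexity is known, for example, for entropies (Frongillo & Kash, 2021) and the mode (Dearborn & Frongillo, 2020). Two works are closest to ours. Fissler and Hoga (2024) show that certain identifiable pairs, such as VaR with CoVaR, are not elicitable, which does not exclude a larger elicitable vector. Jia (2026) shows that the complexity of central moments can exceed the number of moment conditions by arbitrarily large amounts, although each central moment has finite complexity.

The aim of this paper is to determine when scoring can replace robust optimisation. Consider comonotone contracts, an expected value premium with loading $\theta>0$ and a finite budget, and a piecewise linear distortion $g$ with $g(0+)=0$. On the class of models in Assumption 2.1, Theorem 4.1 shows that three statements are equivalent:

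- the optimal value has finite elicitation complexity;
- a stop-loss contract is always optimal;
- the function $\max\{g(t)/t,\,1+\theta\}$ is non-increasing.

For small loadings this reverses the usual ranking of VaR and CVaR. VaR is elicitable, but its optimal value has infinite complexity. CVaR is not elicitable, but its optimal value has complexity at most three. The lower bound cannot come from counting, since the VaR-optimal layer is identified by only two moment conditions when the budget binds.

The proof rests on the symmetry of a Hessian, an idea that goes back to Osband (1985) and is used by Fissler and Ziegel (2016) and Fissler and Hoga (2024). Like Jia (2026), we start from the affine level sets of an arbitrary identifiable statistic. We then apply the classical partial Legendre transform to the minimal expected score. This removes the unknown auxiliary coordinates from the symmetry relations and makes smoothness assumptions unnecessary.

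Section 2 sets out the problem. Section 3 proves the lower bound and Section 4 completes the characterisation. Section 5 treats VaR and CVaR, and Section 6 concludes.

## 2. Background and problem definition

### 2.1. Optimal insurance

Let $X$ be a loss with survival function $S$ and density $f$ under the model $\mathcal P$, and write $\pi(x)=\mathbf E(X-x)_+$. The seller pays $R[X]$. The set $\mathcal C$ contains the measurable contracts with $0\le R[x]\le x$. The subset $\mathcal C^{co}$ contains those for which $R[x]$ and $x-R[x]$ are both non-decreasing. The buyer uses the distortion risk measure $\rho_g(Y)=\int_0^\infty g(\mathcal P(Y>y))\,dy$ and solves

$$
V(\mathcal P)=\min_{R\in\mathcal C^{co}}\big\{\rho_g(X-R[X])+c\,\mathbf E R[X]\big\}\quad\text{s.t.}\quad \mathbf E R[X]\le B. \tag{2.1}
$$

This is Problem (2.2) of Asimit et al. (2017) under the expected value principle, net of the fixed cost $\omega_0$. Here $c=1+\theta$, and $B=(\bar P-\omega_0)/c$ for the premium cap $\bar P$.

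**Assumption 2.1.** We have $c>1$ and $0<B<\infty$. The distortion $g$ is non-decreasing, with $g(0)=g(0+)=0$ and $g(1)=1$. On $(0,1)$ it is left-continuous and piecewise affine, with $N<\infty$ breakpoints at which jumps are allowed. Models belong to the class $\mathfrak P$ of distributions on $(0,\infty)$ with a finite mean and a continuous, strictly positive density.

VaR corresponds to $g(t)=\mathbb I_{\{t>1-\alpha\}}$ and CVaR to $g(t)=\min\{t/(1-\alpha),1\}$.

The objective in (2.1) equals $\int_0^\infty\{g(S)(1-R')+cSR'\}\,dx$, where $0\le R'\le1$ (Assa, 2015; Cheung & Lo, 2017). Hence, for every $\lambda\ge c$, the objective of a feasible contract is at least

$$
L(\lambda,\mathcal P)=\int_0^\infty g_\lambda(S(x))\,dx-(\lambda-c)B,\qquad g_\lambda(t)=\min\{g(t),\lambda t\}. \tag{2.2}
$$

Equality holds exactly when $R'=1$ a.e. on $\{g(S)>\lambda S\}$, $R'=0$ a.e. on $\{g(S)<\lambda S\}$, and $(\lambda-c)(\mathbf ER[X]-B)=0$.

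Our results turn on the condition

$$
t\mapsto\max\{g(t)/t,\;c\}\ \text{ is non-increasing on }(0,1). \tag{2.3}
$$

### 2.2. Elicitation complexity

We follow Frongillo and Kash (2021). All functions of $X$ below are integrable under every model in the class considered.

**Definition 2.1.** A statistic $\Gamma$, mapping a class of models to $\mathbb R^k$, is *elicitable* if there is a real-valued score $s$ such that $\Gamma(\mathcal P)$ is the unique minimiser of $r\mapsto\mathbf E_{\mathcal P}\,s(r,X)$ for every $\mathcal P$.

It is *identifiable* if, for each value $r$ of $\Gamma$, there is an $\mathbb R^k$-valued function $w_r$ such that $\Gamma(\mathcal P)=r$ if and only if $\mathbf E_{\mathcal P}\,w_r(X)=0$.

The *elicitation complexity* of a functional is the least $k$ for which it is a function of an elicitable and identifiable $\Gamma$ with values in $\mathbb R^k$. It is infinite if there is no such $k$.

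Some restriction such as identifiability is needed, since otherwise a whole distribution could be encoded in one real number. Note that enlarging the class of models cannot reduce the complexity.

## 3. Layer contracts

Throughout this section Assumption 2.1 holds and (2.3) fails.

### 3.1. A family of perturbed models

There are $t<t'$ with $\max\{g(t)/t,c\}<g(t')/t'$. Fix $\lambda_0$ strictly between these two numbers, and different from all one-sided limits of $g(t)/t$ at $0$, at $1$ and at the breakpoints. From now on, $\lambda$ lies in a small closed interval around $\lambda_0$.

The function $g(t)-\lambda t$ changes sign at levels $t_1(\lambda),\dots,t_n(\lambda)$ in $(0,1)$ and has no other zeros there. Each index $i$ is of one of two types.

- It is *fixed* if $t_i$ is a jump point of $g$. Then $t_i$ does not depend on $\lambda$.
- It is *moving* if $t_i$ lies inside a piece on which $g(t)=\gamma_i+\kappa_it$. Then $\gamma_i\neq0$ and $t_i(\lambda)=\gamma_i/(\lambda-\kappa_i)$.

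The component of $\{t:g(t)>\lambda t\}$ containing $t'$ stays away from $0$ and $1$. Since $g$ has no downward jumps, its upper end is moving with slope below $\lambda$. Its lower end is either fixed or moving with slope above $\lambda$. Therefore:

> **(F)** We have $n\ge2$, and some index is moving. If all moving indices have the same slope $\kappa_i$, then some index is fixed.

Given a model, put $x_i=S^{-1}(t_i(\lambda))$. The set $A=\{x:g(S(x))>\lambda S(x)\}$ is a finite union of intervals with end points $x_i$. Let $\varepsilon_i=1$ at left end points and $\varepsilon_i=-1$ at right end points. If

$$
S(x_i)=t_i(\lambda)\ \ (1\le i\le n)\qquad\text{and}\qquad \int_AS\,dx=\sum_{i=1}^n\varepsilon_i\pi(x_i)=B, \tag{3.1}
$$

then (2.2) shows that $V=L(\lambda,\mathcal P)$ and that the unique optimal contract $R^*$ has derivative $\mathbb I_A$. This contract contains a bounded layer, so it is not a stop-loss contract.

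Choose $\mathcal P_0\in\mathfrak P$, with survival function $S_0$, satisfying (3.1) at $\lambda_0$. Such a model is obtained by rescaling any member of $\mathfrak P$. Let $J\subset(0,\infty)$ be a compact interval whose interior contains $S_0^{-1}(t)$ for every breakpoint $t$ and every $t=t_i(\lambda)$. Put

$$
\mathcal H=C_c^\infty(\operatorname{int}J),\qquad \mathcal U=\{h\in\mathcal H:\sup|h'|<\eta\}.
$$

We identify $h\in\mathcal U$ with the model whose survival function is $S_h=S_0+h$, and write $f_h$ for its density. For small $\eta$ all these models lie in $\mathfrak P$. A *slice* is the intersection of $\mathcal U$ with a finite-dimensional affine subspace.

The derivative of $\sum_i\varepsilon_i\pi(x_i)$ with respect to $\lambda$ is $\sum_i\varepsilon_it_it_i'/f(x_i)$. It is negative, because $\varepsilon_it_i'<0$ for each moving index. After reducing $\eta$, equations (3.1) therefore have a unique solution $\lambda(h),x_1(h),\dots,x_n(h)$ for every $h\in\mathcal U$. By the implicit function theorem, this solution is $C^1$ on slices. Its derivatives in a direction $v\in\mathcal H$ satisfy

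$$
f_h(x_i)\,\dot x_i=v(x_i)-t_i'\dot\lambda,\qquad \sum_i\varepsilon_it_i\dot x_i=\int_Av\,dx. \tag{3.2}
$$

None of the linear functionals $v\mapsto\dot x_i$ is zero. This is immediate for a fixed index. For a moving index, take $v$ vanishing at all end points with $\int_Av\neq0$. Then $\dot\lambda\ne0$, and so $\dot x_i\neq0$.

### 3.2. Level sets of an elicitable statistic

Suppose that $\Gamma:\mathcal U\to\mathbb R^k$ is elicitable and identifiable, and that $V$ or $R^*$ is a function of $\Gamma$. We call the level sets of $\Gamma$ *leaves*. By identifiability, the leaf through $h$ is $(h+W(h))\cap\mathcal U$, where

$$
W(h)=\Big\{v\in\mathcal H:\int_Jw_{\Gamma(h)}\,v'\,dx=0\Big\}
$$

has codimension at most $k$. The function $w_{\Gamma(h)}$ is Lebesgue integrable on $J$, since the density is bounded below there.

The function $G(h)=-\mathbf E_h\,s(\Gamma(h),X)$ is a maximum of affine functions. It is therefore convex, and continuous on slices. Moreover,

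$$
G\text{ is affine on a segment in }\mathcal U\iff\text{the segment lies in one leaf.} \tag{3.3}
$$

Indeed, $G$ is affine on each leaf. Conversely, suppose $G$ is affine on a segment and $r$ is the value of $\Gamma$ at its midpoint. The affine minorant $-\mathbf E_h\,s(r,X)$ touches $G$ at the midpoint, hence along the whole segment. Uniqueness of the minimiser gives $\Gamma=r$ there.

**Lemma 3.1.** *The following hold.*

*(a) Each $x_i$ is constant on each leaf.*

*(b) For each $h$ and $l$, the map $v\mapsto(v'(x_1),\dots,v'(x_n))$ sends $\{v\in W(h):v(x_l)=0\}$ onto $\mathbb R^n$, where $x_i=x_i(h)$.*

*(c) If $\lambda$ is not constant on some leaf, then all moving indices have the same slope.*

**Proof.** (a) This is clear if $R^*$ is a function of $\Gamma$, so suppose that $V$ is. For $v\in W(h)$ and small $|u|$,

$$
L(\lambda(h),h+uv)\le V(h+uv)=V(h)=L(\lambda(h),h).
$$

The derivative of the left side at $u=0$ therefore vanishes. With $\lambda=\lambda(h)$, this derivative is

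$$
\mu_h(v)=\int_Jg_\lambda'(S_h)\,v\,dx+\sum_\tau b_\tau\frac{v(S_h^{-1}(\tau))}{f_h(S_h^{-1}(\tau))},
$$

where $\tau$ runs over the jump points of $g_\lambda$ and $b_\tau>0$ are the jump sizes.

View $\mu_h$ as a measure on $\operatorname{int}J$. Call a point *singular* if $\mu_h$ is not a constant multiple of Lebesgue measure in any neighbourhood of it. There are finitely many singular points, and every $x_i(h)$ is one of them. At a fixed index $\mu_h$ has an atom, and at a moving index its density jumps between $\kappa_i$ and $\lambda\ne\kappa_i$.

As $h$ ranges over one leaf, all the $\mu_h$ annihilate the same subspace of codimension at most $k$. They are thus linear combinations of at most $k$ of their number, and their singular points lie in a single finite set. Since the leaf is convex and $x_i$ is continuous on slices, $x_i$ is constant on it.

(b) The subspace in question is the common kernel of finitely many functionals $v\mapsto\int_Jwv'$ with $w$ integrable. If the map were not onto, some non-trivial combination would satisfy $\sum_ib_iv'(x_i)=\int_Jwv'$ for all $v\in\mathcal H$, again with $w$ integrable. Take $v(x)=\delta\chi((x-x_i)/\delta)$, where $\chi$ is smooth, has compact support and satisfies $\chi'(0)=1$. Letting $\delta\to0$ gives $b_i=0$ for every $i$, a contradiction.

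(c) By (a), each $t_i(\lambda(h))=S_h(x_i)$ is an affine function of $h$ on the leaf. Consider a segment of the leaf on which $\lambda$ varies. For moving indices $i$ and $l$, it follows that $\gamma_i/(\lambda-\kappa_i)$ is an affine function of $\gamma_l/(\lambda-\kappa_l)$ on an interval of values of $\lambda$. Comparing poles gives $\kappa_i=\kappa_l$. $\square$

Let $\nu\le k$ be the largest codimension of any $W(h)$, and let $\mathcal U^*$ be the set of points at which it is attained. By Lemma 3.1(a) and (3.2), $\nu\ge1$. The next lemma provides coordinates that are shared by several parallel slices.

**Lemma 3.2.** *Let $\bar h\in\mathcal U^*$, and let $E$ be a complement of $W(\bar h)$ in $\mathcal H$, identified with $\mathbb R^\nu$ through a basis. Let $v_0=0$ and $v_1,\dots,v_M\in W(\bar h)$ satisfy $\bar h+v_j\in\mathcal U$, and let $\delta>0$. Then there are an open set $O\subset\mathbb R^\nu$ and convex $C^1$ functions $\Phi_0,\dots,\Phi_M$ on $\mathbb R^\nu$ such that:*

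*(a) $|\nabla\Phi_j|<\delta$ for all $j$, and $\nabla\Phi_0(O)$ is an open ball centred at $0$;*

*(b) for each $p\in O$, the points $h_j(p)=\bar h+v_j+\nabla\Phi_j(p)$, $0\le j\le M$, belong to $\mathcal U^*$ and lie in one leaf.*

**Proof.** We first record a closedness property. Suppose $h_\ell\to h\in\mathcal U$ and $u_\ell\to u$ within a finite-dimensional subspace, with $u_\ell\in W(h_\ell)$. Then $u\in W(h)$. Indeed, for a small fixed $a>0$, $G$ is affine on $[h_\ell-au_\ell,h_\ell+au_\ell]$. By continuity it is affine on the limiting segment, and (3.3) applies.

We have $W(\bar h+v_j)=W(\bar h)$. Applying closedness to unit vectors of $E$ gives $\varrho\in(0,\delta)$ such that $\bar h+v_j+y\in\mathcal U$ and

$$
W(\bar h+v_j+y)\cap E=\{0\}\qquad\text{for all }j\text{ and all }y\in E\text{ with }|y|\le\varrho.
$$

By maximality of $\nu$, these points lie in $\mathcal U^*$ and $E$ is a complement of each of these subspaces. By (3.3), the function $G_j(y)=G(\bar h+v_j+y)$ is strictly convex on $|y|\le\varrho$. Define

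$$
\Phi_j(p)=\max_{|y|\le\varrho}\{p\cdot y-G_j(y)\}.
$$

The maximiser is unique, so $\Phi_j$ is convex and $C^1$, and its gradient is the maximiser.

For $|y|\le\varrho$, let $z_j(y)$ be the unique element of $E$ with $v_j+z_j(y)\in W(\bar h+y)$. Then $z_j(y)\to0$ as $y\to0$. Otherwise, closedness applied to a subsequence of $(v_j+z_j)/(1+|z_j|)$ would produce a non-zero element of $E\cap W(\bar h)$.

Choose $\varrho'\in(0,\varrho)$ so that $|y+z_j(y)|<\varrho$ whenever $|y|<\varrho'$, and put $O=\{p:|\nabla\Phi_0(p)|<\varrho'\}$. Since $G_0$ has a subgradient at every point of this smaller ball, (a) holds.

Now let $p\in O$ and $y=\nabla\Phi_0(p)$, so that $p$ is a subgradient of $G_0$ at $y$. By the Hahn–Banach theorem, the corresponding affine minorant of $G_0$ extends to an affine minorant of $G$ on the slice spanned by $E$ and $v_j$ at $\bar h$. It touches $G$ at $\bar h+y$.

The leaf through $\bar h+y$ contains an open segment through this point and $\bar h+v_j+y+z_j(y)$. As $G$ is affine on that segment, the minorant touches $G$ at the second point as well. Hence $p$ is a subgradient of $G_j$ at $y+z_j(y)$. This means $\nabla\Phi_j(p)=y+z_j(y)$, which proves (b). $\square$

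### 3.3. The lower bound

We use two standard facts.

First, the gradient of a convex function is locally of bounded variation, and its derivative is a symmetric, positive semidefinite matrix of Radon measures (Evans & Gariepy, 1992, Section 6.3). For such a matrix $H$ and a continuous vector field $\xi$, writing $H$ as a density times its total variation shows that

$$
\xi\cdot H\xi=0\ \Longrightarrow\ H\xi=0. \tag{3.4}
$$

Second, if $u$ is continuous and locally of bounded variation and $\Psi$ is $C^1$, then $D(\Psi\circ u)=\nabla\Psi(u)\,Du$ as measures. This follows by mollification, since the mollified functions converge locally uniformly and their gradients converge weakly.

**Theorem 3.1.** *Let Assumption 2.1 hold and suppose that (2.3) fails. Then both the optimal value $V$ and the optimal contract $R^*$ have infinite elicitation complexity on $\mathcal U$. In particular, $V$ has infinite complexity on $\mathfrak P$.*

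**Proof.** Suppose that a statistic $\Gamma$ as in Section 3.2 exists, and fix a moving index $l$. We distinguish two cases.

*Case I: $\lambda$ is constant on the leaf through every point of $\mathcal U^*$.* Take any $\bar h\in\mathcal U^*$. By Lemma 3.1(b), we can choose small $v_1,\dots,v_n\in W(\bar h)$ so that the vectors

$$
\big(1,\,f_h(x_1),\dots,f_h(x_n)\big)
$$

at $h=\bar h+v_j$, $0\le j\le n$, are linearly independent.

*Case II: $\lambda$ is not constant on the leaf through some $\bar h\in\mathcal U^*$.* Then $v(x_l)\ne0$ for some $v\in W(\bar h)$. By Lemma 3.1(b), we can choose small $v_1,\dots,v_{n+1}\in W(\bar h)$ so that the vectors

$$
\big(1,\,S_h(x_l),\,f_h(x_1),\dots,f_h(x_n)\big)
$$

at $h=\bar h+v_j$, $0\le j\le n+1$, are linearly independent.

In either case, apply Lemma 3.2 with $\delta$ so small that the independence persists at the points $h_j(p)$ for all $p\in O$. By Lemma 3.1(a), $x_i(p):=x_i(h_j(p))$ does not depend on $j$. Let $\sigma_{ij}(p)$ and $f_{ij}(p)$ be the survival function and the density of $h_j(p)$ at $x_i(p)$.

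The vectors above form the rows of a continuous invertible matrix on $O$. So if a linear combination of their entries vanishes for every $j$, and its coefficients are measures not depending on $j$, then all these measures vanish. We call this step *comparing coefficients*.

Let $e(x)\in\mathbb R^\nu$ collect the basis functions of $E$ evaluated at $x$. Define the continuous vector fields

$$
m_i=e(x_i)\quad(1\le i\le n),\qquad m_0=\sum_i\varepsilon_i\int_{x_i}^\infty e(x)\,dx .
$$

They do not depend on $j$. Put $H_j=D^2\Phi_j$. The functions $x_i$ and $\sigma_{ij}$ are $C^1$ functions of $\nabla\Phi_j$, so we may differentiate (3.1) at $h_j(p)$ with respect to $p$. This gives

$$
H_jm_i=f_{ij}\,Dx_i+D\sigma_{ij}\quad(1\le i\le n),\qquad H_jm_0=\sum_i\varepsilon_i\sigma_{ij}\,Dx_i. \tag{3.5}
$$

We show that $Dx_i=0$ for some $i$.

*Case I.* Here $\sigma_{ij}=\sigma_i$ does not depend on $j$. For distinct $i,i'\ge1$, the symmetry of $H_j$ gives

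$$
f_{ij}\,m_{i'}\cdot Dx_i+m_{i'}\cdot D\sigma_i=f_{i'j}\,m_i\cdot Dx_{i'}+m_i\cdot D\sigma_{i'} .
$$

Comparing coefficients yields $m_{i'}\cdot Dx_i=0$. The symmetry relation for $m_0$ and $m_i$ then reads

$$
f_{ij}\,m_0\cdot Dx_i+m_0\cdot D\sigma_i=\varepsilon_i\sigma_i\,m_i\cdot Dx_i,
$$

so $m_0\cdot Dx_i=0$ for all $i$. By (3.5), $m_0\cdot H_jm_0=0$, and (3.4) gives $H_jm_0=0$. Consequently $\varepsilon_i\sigma_i\,m_i\cdot Dx_i=m_i\cdot H_jm_0=0$. We have shown that

$$
m_{i'}\cdot Dx_i=0\qquad\text{for all }1\le i,i'\le n. \tag{3.6}
$$

By (F), there is an index $i\ne l$. Put $\zeta=t_i'(\lambda)/t_l'(\lambda)$, so that $D\sigma_i=\zeta D\sigma_l$, and put $\xi=m_i-\zeta m_l$. Then

$$
H_j\xi=f_{ij}\,Dx_i-f_{lj}\,\zeta\,Dx_l .
$$

By (3.6), $\xi\cdot H_j\xi=0$, so $H_j\xi=0$ for all $j$. Comparing coefficients gives $Dx_i=0$.

*Case II.* By Lemma 3.1(c), all moving indices have the same slope. Hence $\sigma_{i'j}=(\gamma_{i'}/\gamma_l)\sigma_{lj}$ for every moving $i'$. By (F), there is a fixed index $i$, and for it $H_jm_i=f_{ij}Dx_i$.

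If $i'$ is another fixed index, symmetry gives $f_{ij}\,m_{i'}\cdot Dx_i=f_{i'j}\,m_i\cdot Dx_{i'}$, whence $m_i\cdot Dx_{i'}=0$. The symmetry relation for $m_0$ and $m_i$ therefore becomes

$$
f_{ij}\,m_0\cdot Dx_i=\varepsilon_it_i\,m_i\cdot Dx_i+\sigma_{lj}\sum_{i'\text{ moving}}\varepsilon_{i'}\frac{\gamma_{i'}}{\gamma_l}\,m_i\cdot Dx_{i'} .
$$

Comparing coefficients gives $m_i\cdot Dx_i=0$. Thus $m_i\cdot H_0m_i=0$, and (3.4) gives $f_{i0}Dx_i=H_0m_i=0$. So $Dx_i=0$.

In both cases $x_i(p)$ is locally constant on the open set $O$, and so takes only countably many values. On the other hand, the derivative of $x_i$ at $\bar h$ is non-zero by (3.2) and vanishes on $W(\bar h)$, so it is non-zero on $E$. The continuous function $y\mapsto x_i(\bar h+y)$ is therefore non-constant on the ball $\nabla\Phi_0(O)$, and takes uncountably many values there. This contradiction proves the theorem. $\square$

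## 4. Stop-loss contracts

We now construct scores. For $\tau>0$ let

$$
T_\tau(y;x)=\tau y+(x-y)_+ .
$$

On $[0,\infty)$, the convex function $y\mapsto\mathbf E\,T_\tau(y;X)$ has a unique minimiser $q(\tau)$. It equals $S^{-1}(\tau)$ if $\tau<1$, and $0$ otherwise. Write $\Delta_\tau(y)$ for the excess of this function over its minimum.

The following lemma adapts the constructions of Fissler and Ziegel (2016, 2021).

**Lemma 4.1.** *Fix $\tau_1,\dots,\tau_M>0$, write $\mathbf q=(q(\tau_1),\dots,q(\tau_M))$, and let $U:\mathfrak P\to[0,\infty)$. Let $\Lambda(u,\mathbf y;x)$ be continuous with at most linear growth. Suppose that there is a constant $C$ such that, for all models and all $u\ge0$ and $\mathbf y\ge\mathbf 0$:*

*(i) $\mathbf E\,\Lambda(u,\mathbf q;X)$ has the same sign as $U-u$;*

*(ii) $|\mathbf E\,\Lambda(u,\mathbf y;X)-\mathbf E\,\Lambda(u,\mathbf q;X)|\le C\sum_i\Delta_{\tau_i}(y_i)$.*

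*Then $(\mathbf q,U)$ is identifiable, and it is elicited by*

$$
s(\mathbf y,u;x)=(C+1)\sum_iT_{\tau_i}(y_i;x)-\int_0^ue^{-u'}\Lambda(u',\mathbf y;x)\,du'. \tag{4.1}
$$

**Proof.** By (ii), the expected score at $(\mathbf y,u)$ exceeds that at $(\mathbf q,U)$ by at least

$$
\sum_i\Delta_{\tau_i}(y_i)+\int_u^Ue^{-u'}\,\mathbf E\,\Lambda(u',\mathbf q;X)\,du' .
$$

By (i), this is positive unless $(\mathbf y,u)=(\mathbf q,U)$. The functions $\mathbb I_{\{x>y_i\}}-\min\{\tau_i,1\}$ and $\Lambda(u,\mathbf y;x)$ identify the statistic. $\square$

**Theorem 4.1.** *Under Assumption 2.1, the following are equivalent:*

*(a) condition (2.3) holds;*

*(b) for every $\mathcal P\in\mathfrak P$, a stop-loss contract $(X-d)_+$ with $d\in[0,\infty]$ solves (2.1);*

*(c) $V$ has finite elicitation complexity on $\mathfrak P$.*

*When they hold, the complexity is at most $2N+4$.*

**Proof.** If (a) fails, then (b) fails at the model $\mathcal P_0$ of Section 3.1, and (c) fails by Theorem 3.1.

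Suppose that (a) holds. Let $t_c<1$ be the supremum of $\{t:g(t)>ct\}$, with $t_c=0$ if this set is empty. Let $d_B\in\mathbb R$ be the unique solution of $\pi(d_B)=B$. Put $d=\max\{d_B,q(t_c)\}$, with $d=\infty$ if $t_c=0$.

The contract $(X-d)_+$ is feasible. If $d=d_B>q(t_c)$, it attains (2.2) with $\lambda=g(S(d))/S(d)$. Otherwise it attains (2.2) with $\lambda=c$. This proves (b), and

$$
V=\int_0^dg(S(x))\,dx+c\,\pi(d). \tag{4.2}
$$

The integral of $\gamma+\kappa S$ over $[x,x']$ is $\gamma(x'-x)+\kappa(\pi(x)-\pi(x'))$. Hence $V$ is a function of $\mathbf EX$, of $d_B$, and of the pairs $\big(q(\tau),\,\tau q(\tau)+\pi(q(\tau))\big)$. Here $\tau$ runs over the $N$ breakpoints, and over $t_c$ when it is positive.

Each pair is elicitable and identifiable by Lemma 4.1, with $\Lambda=T_\tau(y;x)-u$. The mean and $d_B$ are identified by $x-u$ and $(x-u)_+-B$ respectively, and are elicited by the negatives of the primitives of these functions in $u$. Adding the scores gives an elicitable and identifiable statistic of dimension at most $2N+4$. $\square$

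**Remark 4.1.** The budget is essential for the lower bound. Without it, $V=\int_0^\infty g_c(S)\,dx$. Since $g_c$ is piecewise affine, the last two paragraphs of the proof then give finite complexity for every $g$ in Assumption 2.1.

**Example 4.1.** Every concave $g$ in Assumption 2.1 satisfies (2.3). If $c<1/(1-\alpha)$, the mixture $w\,\mathrm{VaR}_\alpha+(1-w)\,\mathrm{CVaR}_\alpha$ violates (2.3) for every $w\in(0,1]$, however small.

Jumps of $g$ are not needed for a violation. Range VaR averages $\mathrm{VaR}_u$ over $\alpha_1<u<\alpha_2<1$ and has a continuous distortion. It violates (2.3) whenever $c<1/(1-\alpha_1)$. Both ends of its optimal layer then move with the multiplier $\lambda$, so neither is a quantile at a prescribed level.

## 5. VaR and CVaR-based decisions

Throughout this section, $1<c<1/(1-\alpha)$ and $0<B<\infty$. We first transfer the lower bound to the worst-case problem solved in Theorem 3.1 of Asimit et al. (2017), namely

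$$
\min_{R\in\mathcal C^{co}}\Big\{\max_{j\le m}\mathrm{VaR}_\alpha(X-R[X];\mathcal P_j)+c\max_{j\le m}\mathbf E_{\mathcal P_j}R[X]\Big\}\quad\text{s.t.}\quad\max_{j\le m}\mathbf E_{\mathcal P_j}R[X]\le B. \tag{5.1}
$$

**Corollary 5.1.** *Let $m\ge1$ and fix any loss models $\mathcal P_2,\dots,\mathcal P_m$. As functions of $\mathcal P_1\in\mathfrak P$, the optimal value of (5.1) and every selection of optimal contracts have infinite elicitation complexity.*

**Proof.** Condition (2.3) fails for VaR. The set $A$ of Section 3.1 is the layer from $d=S^{-1}(1/\lambda)$ to $a=S^{-1}(1-\alpha)$.

Equations (3.1) involve $S$ only on $[d,a]$, and this part of $S$ may be translated to the right. We can therefore choose $\mathcal P_0$ and $\eta$ so that $d>\mathrm{VaR}_\alpha(X;\mathcal P_j)$ for all $j\ge2$, throughout $\mathcal U$.

Let $\mathcal P_1\in\mathcal U$. On $[d,a]$, the survival functions of the other models are at most $1-\alpha$, while that of $\mathcal P_1$ is at least $1-\alpha$. For the contract $R^*$, the model $\mathcal P_1$ thus attains all the maxima in (5.1).

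The value of (5.1) is never below $V(\mathcal P_1)$, so the two values agree. Any solution of (5.1) then solves (2.1) for $\mathcal P_1$, and so equals $R^*$. Theorem 3.1 applies. $\square$

The next result shows that the obstruction disappears if the buyer either uses CVaR or permits moral hazard. Write $y\vee z$ and $y\wedge z$ for the maximum and the minimum.

**Proposition 5.1.** *On $\mathfrak P$, the optimal value has elicitation complexity at most three in each of the following cases. With $z=u-cB$, a score is given by (4.1) with $C=1$.*

*(a) Problem (2.1) with $\mathrm{CVaR}_\alpha$. Take $\tau_1=1/c$, $\tau_2=1-\alpha$ and*

$$
\Lambda=T_{\tau_1}(y_1\vee z;x)+T_{\tau_2}(y_2\wedge z;x)-T_{\tau_2}(z;x)-u/c .
$$

*(b) Problem (2.1) with $\mathrm{VaR}_\alpha$ and with $\mathcal C$ in place of $\mathcal C^{co}$. Take $\tau_1=1-\alpha+1/c$, $\tau_2=1-\alpha$ and*

$$
\Lambda=T_{\tau_1}(y_1\vee z;x)-T_{\tau_2}(y_2\vee z;x)-u/c .
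$$

**Proof.** Put $q_i=q(\tau_i)$. The excess $\Delta_{\tau_i}(y_i)$ is the integral of $|S-\tau_i|$ between $q_i$ and $y_i$. Truncating both points at $z$ only shortens this range, so condition (ii) of Lemma 4.1 holds with $C=1$. It remains to check condition (i) for $K(u)=\mathbf E\,\Lambda(u,\mathbf q;X)$.

(a) The derivative of $K$ is $-1/c$ for $z<q_1$, is $-S(z)$ for $q_1<z<q_2$, and is $-(1-\alpha)$ for $z>q_2$. So $K$ is strictly decreasing. By (4.2),

$$
V-cB=\begin{cases}q_1+c\,(\pi(q_1)-B), & d_B\le q_1,\\ d_B, & q_1\le d_B\le q_2,\\ q_2+(\pi(q_2)-B)/(1-\alpha), & d_B\ge q_2.\end{cases}
$$

These three values lie below $q_1$, between $q_1$ and $q_2$, and above $q_2$, respectively. Substitution gives $K(V)=0$ in each case.

(b) For $d\ge0$, we have $\mathrm{VaR}_\alpha(X-R[X])\le d$ exactly when $R[X]\ge(X-d)_+$ on an event of probability at least $\alpha$. The cheapest such event is $\{X\le q_2\}$, which leads to the familiar truncated stop-loss contract (Gajek & Zagrodny, 2004). Its expected indemnity is

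$$
\psi(d)=\int_d^\infty(S(x)-\tau_2)_+\,dx .
$$

Thus $V=\min\{d+c\psi(d):d\ge0,\ \psi(d)\le B\}$. The objective is convex and is minimised over $d\ge0$ at $q_1$. Hence $V=q_1+c\psi(q_1)$ if $\psi(q_1)\le B$. Otherwise $V=d+cB$, where $d>q_1$ solves $\psi(d)=B$.

Now $K(u)=\psi(q_1\vee z)+(q_1\vee z-u)/c$, which vanishes at $u=V$ in both cases. It decreases strictly until $z=q_2$ and equals $-B<0$ afterwards. This proves (i). $\square$

## 6. Conclusions

Under Assumption 2.1, the optimal value of the budget-constrained insurance problem can be scored through finitely many identifiable statistics exactly when stop-loss contracts are always optimal. This confirms the doubt of Asimit et al. (2017) in a strong form for VaR. For loadings below $\alpha/(1-\alpha)$, no such score exists for their worst-case value or contract, whatever auxiliary statistics are added. For the single-model CVaR problem, an explicit score with three coordinates is available.

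The lower bound concerns exact elicitation by real-valued scores of one observation. It does not address approximate elicitation, or the lexicographic scores of Fissler and Hoga (2024). We have not determined whether the upper bounds in Theorem 4.1 and Proposition 5.1 are exact, and other premium principles remain to be studied.
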